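# Limits of cooperative parameter estimation under power-law consensus constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Collaborative systems; Nonlinear consensus; Recursive least squares; Minimax lower bounds; Incidental parameters

**Abstract.** When $N$ devices share linear combinations of their parameters, a cloud can estimate the shared values with error of order $N^{-1/2}$. We determine how much of this accuracy survives when the devices share $n_g$ products of powers of their $n_\theta>n_g$ parameters. We assume records of fixed length, Gaussian noise of known covariance, deterministic and uniformly exciting regressors, and a compact positive parameter range. Write the minimax error as $N^{-1/2}\exp(E_N)$. For almost every matrix of exponents, one of two laws holds. If all the parameters can grow together without changing the shared values, then $E_N=(\log N)^{(n_\theta-n_g)/(n_\theta+n_g)+o(1)}$. Otherwise, $E_N=(\log\log N)^{2(n_\theta-n_g)/n_g+o(1)}$. For badly approximable exponents of either type, we find $E_N$ up to a constant factor. The lower bounds hold even if the cloud receives all raw data. They are matched by one estimator that uses a single Recursive Least-Squares (RLS) report from each device.

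## 1. Introduction

A fleet of similar devices can learn a shared physical quantity more accurately than any one of its members. Breschi, Bemporad, and Kolmanovsky (2020) proposed an architecture for this purpose. Each device runs RLS, and a cloud enforces a consensus constraint $F(\theta_n)=\theta^g$ by the Alternating Direction Method of Multipliers (ADMM). They gave guarantees for linear $F$ and left the analysis of nonlinear $F$ open. In their nonlinear example, vehicles share the ratio of two parameters, and the simulated error tends to fall as the fleet grows.

This raises the question of how fast the error can fall, for ADMM-RLS or for any replacement of it. For linear $F$, averaging gives order $N^{-1/2}$. For nonlinear $F$, every new device also brings unknowns that averaging does not remove, as in the incidental parameter problem of Neyman and Scott (1948).

The relevant statistical work falls into three groups. The first lets the noise vanish as the sample grows (Wolter & Fuller, 1982). The second relies on unbiased estimating equations, which give the rate $N^{-1/2}$ when informative ones exist (Bonhomme, 2012; Chan & Mak, 1985; Stefanski, 1989; Tsiatis & Ma, 2004). The third uses approximate equations or deconvolution (Butucea & Taupin, 2008; Dhaene & Weidner, 2023; Taupin, 2001). Butucea and Taupin obtain upper bounds that are slower than $N^{-1/2}$ in general, and ask whether this is avoidable. Among negative results, Chamberlain (2010) shows that the information on a common parameter can vanish in binary panels. Chen, Gu, and Kwon (2025) exclude polynomial rates for regression on a non-analytic function of a noisily observed variable. None of these results gives the size of the loss for an analytic constraint.

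We determine this size for power laws,

$$F(\theta)=P\log\theta .$$

This family is the linear constraint of Breschi et al. (2020) written in logarithmic coordinates, and it contains their ratio example. Proposition 3 gives matching bounds in every dimension, for almost every $P$ and, more precisely, for badly approximable $P$ of either sign type. Table 1 shows the simplest case. Changing the sign of one exponent turns $E_N$ from roughly a power of $\log N$ into roughly a power of $\log\log N$.

**Table 1.** Minimax error for two parameters per device, under Assumptions 1–2.

| Shared quantity | Minimax error |
|---|---|
| $\theta_2/\theta_1$ | $O(N^{-1/2})$ (classical) |
| $\theta_2\,\theta_1^{\sqrt2}$ | $N^{-1/2}\exp\Theta\big((\log\log N)^2\log\log\log N\big)$ |
| $\theta_2/\theta_1^{\sqrt2}$ | $N^{-1/2}\exp\Theta\Big(\big(\tfrac{\log N\,(\log\log N)^4}{\log\log\log N}\big)^{1/3}\Big)$ |

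Several of our tools come from elsewhere. Lower bounds by moment matching follow Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Polyanskiy and Wu (2019) combine such bounds with complex analysis. Our estimator adapts the denoised method of moments of Wu and Yang (2020). Coman and Poletsky (2010) relate polynomials on the curve $(e^z,e^{\alpha z})$ to Diophantine approximation. The two laws reflect the classical difference between one-sided and two-sided exponential weights in polynomial approximation; for the latter, see Lubinsky (2007) and Bizeul and Klartag (2025). The main new step is a sampling inequality on the exponents generated by $P$ (Lemma 4), together with a construction showing that its order is right.

Section 2 sets up the problem. Section 3 proves the lower bounds. Section 4 gives the estimator, the main result and two examples, and Section 5 concludes. The longer proofs are in the appendices.

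**Notation.** The transpose of $A$ is $A'$, the maximum norm is $\|\cdot\|$, and $\mathbf e_j$ and $\mathbf 1$ are the unit and all-ones vectors. The distance from $x\in\mathbb R^d$ to $\mathbb Z^d$ in this norm is $\langle x\rangle$. Logarithms, exponentials and inequalities act on vectors entrywise. For a vector $m$ with entries in $\mathbb N_0=\{0,1,\dots\}$, we put $|m|=\sum_jm_j$, $\theta^m=\prod_j\theta_j^{m_j}$ and $\mu[m]=\int\theta^m d\mu$. Positive constants $c,C$ may change between lines and may depend on the fixed problem data, but not on $N$. We write $a\asymp b$ for $cb\le a\le Cb$. Throughout, $L=\log N$ and $N$ is sufficiently large.

## 2. Problem statement

Node $n\in\{1,\dots,N\}$ observes

$$y_n(\tau)=X_n(\tau)'\theta_n+e_n(\tau),\qquad \tau=1,\dots,t,$$

where the horizon $t$ is fixed. Let $\mathcal X_n=\sum_\tau X_n(\tau)X_n(\tau)'$ and $\mathcal Y_n=\sum_\tau X_n(\tau)y_n(\tau)$.

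**Assumption 1.** The noise vectors are independent and $\mathcal N(0,I)$. The regressors are deterministic and known. The eigenvalues of all the $\mathcal X_n$ lie in a fixed compact subset of $(0,\infty)$. □

**Assumption 2.** Each $\theta_n$ belongs to a known compact convex set $\mathcal C\subset(0,\infty)^{n_\theta}$ with nonempty interior, and

$$P\log\theta_n=\theta^g,\qquad n=1,\dots,N,$$

where $P\in\mathbb R^{n_g\times n_\theta}$ is known, has full row rank, and $1\le n_g<n_\theta$. □

The estimates $Z_n=\mathcal X_n^{-1}\mathcal Y_n$ are sufficient statistics. They are independent, with laws $\mathcal N(\theta_n,\Sigma_n)$, where $\Sigma_n=\mathcal X_n^{-1}$. We study

$$\mathcal R_N=\inf_{\hat\theta^g}\ \sup_{\theta^g,\theta_1,\dots,\theta_N}\mathbb E\|\hat\theta^g-\theta^g\|,\qquad E_N=\log(\sqrt N\,\mathcal R_N).$$

The supremum is subject to Assumption 2. The infimum is over all estimators with access to all the data, so it includes ADMM-RLS with any penalties and any number of iterations.

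Let $d=n_\theta-n_g$. By reordering the parameters and recombining the rows of $P$, we may take $P=[-M'\ \ I_{n_g}]$ with $M\in\mathbb R^{d\times n_g}$. By rescaling the parameters, we may take $\mathbf 1$ interior to $\mathcal C$. These operations change $\mathcal R_N$ by a bounded factor.

Put $A=[I_d\ \ M]$. The kernel of $P$ is the range of $A'$, and the row space of $P$ is the kernel of $A$. The parameters with consensus value $g$ have the form $\theta(u,g)=(e^u,e^{M'u+g})$, with $u\in\mathbb R^d$. For $m=(a,b)\in\mathbb N_0^d\times\mathbb N_0^{n_g}$,

$$\theta(u,g)^m=e^{b'g}e^{\lambda_m'u},\qquad \lambda_m=Am=a+Mb.\tag{1}$$

Information on $g$ thus comes from comparing monomials whose exponents $\lambda_m$ nearly coincide. Two features of these exponents matter: the region they fill and their spacing.

We call $P$ of **type I** if its kernel contains a vector with positive entries, and of **type II** if its row space does. The two types are mutually exclusive. For $\kappa>0$, we call $M$

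- **$\kappa$-separated** if $\langle Mb\rangle\ge c\|b\|^{-\kappa}$ for all nonzero $b\in\mathbb Z^{n_g}$;
- **$\kappa$-dense** if, for all $x\in\mathbb R^d$ and $J\ge1$, some $b\in\mathbb Z^{n_g}$ satisfies $\|b\|\le J$ and $\langle x-Mb\rangle\le CJ^{-\kappa}$.

Let $\kappa_0=n_g/d$. A $\kappa_0$-separated matrix is called **badly approximable**. Such matrices exist in all dimensions (Schmidt, 1969). Adding an integer matrix preserves the property. It can also make all entries of $M$ positive or all negative, so both types occur.

**Lemma 1.** *A badly approximable $M$ is $\kappa_0$-dense. For almost every $M$, the matrix $P$ is of type I or II, and $M$ is $\kappa$-separated for all $\kappa>\kappa_0$ and $\kappa$-dense for all $\kappa<\kappa_0$.*

**Proof.** We use the following consequence of Cassels (1957, Chapter V, Theorem VI). Let $X>1$, and suppose $\langle Mb\rangle\ge\eta>0$ for all nonzero integer $b$ with $\|b\|<X$. Then each $x$ admits an integer $b$ with $\|b\|\le hX$ and $\langle x-Mb\rangle\le h\eta$, where $h=1+X^{-n_g}\eta^{-d}$.

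If $M$ is $(\kappa_0+\varepsilon)$-separated with $\varepsilon\ge0$ small, we can take $\eta=cX^{-\kappa_0-\varepsilon}$, and then $h\le CX^{d\varepsilon}$. Hence $M$ is dense with exponent $(\kappa_0+\varepsilon-d\varepsilon)/(1+d\varepsilon)$.

For $M$ uniform on a unit cube and $b\ne0$, the event $\langle Mb\rangle<\|b\|^{-\kappa}$ has probability at most $2^d\|b\|^{-\kappa d}$, and $\langle Mb\rangle\neq0$ almost surely. These probabilities are summable for $\kappa>\kappa_0$. The Borel–Cantelli lemma gives separation, and density follows.

Finally, for almost every $M$, all maximal minors of $P$ are nonzero. If such a $P$ had neither type, the theorems of the alternative of Gordan and Stiemke would give nonzero nonnegative vectors in its kernel and in its row space. Being orthogonal, they would have disjoint supports. But the first has more than $n_g$ nonzero entries, while the second has fewer than $n_g$ zero entries. □

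## 3. Lower bounds for all estimators

We construct two random fleets whose consensus values differ by $\Delta$ but whose data are hard to distinguish. By (1), shifting $g_1$ by $\Delta$ multiplies the $m$th moment by $e^{b_1\Delta}$. A change in the distribution of $u$ can imitate this if the multiplier is close to a suitable polynomial in $\lambda_m$.

**Lemma 2.** *Under Assumptions 1–2, there are $c_0,C_0>0$ with the following property. Let $0<\Delta\le N^{-1/3}$, and let $H$ be a real polynomial in $d$ variables, of degree at most $L$, such that*

$$|H(z)|\le2^{-d}\quad\text{for } z\in\mathbb C^d,\ \|z\|\le C_0L,\tag{2}$$

$$\sum_{m=(a,b)}(|m|!)^{-1/3}\,\big|1+H(\lambda_m)-e^{b_1\Delta}\big|\le c_0N^{-1/2}.\tag{3}$$

*Then $\mathcal R_N\ge\Delta/4$.*

**Proof.** See Appendix A. □

The multiplier does not depend on $a$, so it can be interpolated at finitely many $\lambda_m$ by a trigonometric polynomial. The next lemma converts trigonometric polynomials into algebraic ones. Its proof truncates the Meixner–Pollaczek and Laguerre generating functions.

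**Lemma 3.** *Let $2\le B\le\Omega$, and let $\nu\ge1$ be an integer. Put $\gamma=e^{-2\Omega/B}$. If $P$ is of type I, one may instead put $\gamma=cB^2/\Omega^2$. For each $\xi\in\mathbb R^d$ with $\|\xi\|\le\Omega$, there is a polynomial $Q_\xi$ of degree at most $\nu$ such that*

$$|Q_\xi(\lambda_m)-e^{i\xi'\lambda_m}|\le\gamma^{-1}(1+\gamma)^{-\nu}e^{CB|m|}\quad\text{for all }m,\tag{4}$$

$$|Q_\xi(z)|\le(\nu+1)B^{2\nu}e^{C\|z\|/B}\quad\text{for all }z\in\mathbb C^d.\tag{5}$$

*The constants $c\le 1$ and $C$ depend only on $P$.*

**Proof.** We first find a holomorphic map $\psi:\{|s|<1+\gamma\}\to\mathbb C^d$ such that

$$\psi(1)=i\xi,\qquad \operatorname{Re}\lambda_m'\psi(s)\le CB|m|,\qquad \|\psi(s)\|\le CB|s|\ \text{ for }|s|\le\tfrac12 .$$

For general $P$, take $\psi_j(s)=iB\operatorname{artanh}\big(s\tanh(\xi_j/B)\big)$. This works because $\coth(\Omega/B)\ge1+\gamma$ and $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ on the unit disc.

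For type I, the open set $\{v:A'v>0\}$ is nonempty, so it contains a basis $v_1,\dots,v_d$. Then $0\le\lambda_m'v_j\le C|m|$. Write $\xi=\sum_j\zeta_jv_j$, with $|\zeta_j|\le C\Omega$, and take

$$\psi(s)=B\sum_j\frac{\omega_js}{1+\omega_js}\,v_j,\qquad \omega_j=\frac{i\zeta_j}{B-i\zeta_j}.$$

Here $|\omega_j|\le(1+cB^2/\Omega^2)^{-1}$, and $\operatorname{Re}[x/(1+x)]<1/2$ for $|x|<1$. The three properties follow.

Since $\psi(0)=0$, the coefficient of $s^k$ in $e^{z'\psi(s)}$ is a polynomial in $z$ of degree at most $k$. Let $Q_\xi$ be the sum of these coefficients over $k\le\nu$. At $z=\lambda_m$, Cauchy's estimate bounds the $k$th coefficient by $e^{CB|m|}(1+\gamma)^{-k}$. Summing over $k>\nu$ gives (4). Cauchy's estimate on $|s|=B^{-2}$ gives (5). □

The two choices of $\gamma$ lead to two scales:

$$\ell_{\rm I}(\kappa)=\left(\frac{L\log L}{\log\log L}\right)^{\frac1{1+2\kappa}}\log L,\qquad \ell_{\rm II}(\kappa)=(\log L)^{2/\kappa}\log\log L .$$

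**Proposition 1.** *Let Assumptions 1–2 hold and let $M$ be $\kappa$-separated. Then $E_N\ge c\,\ell_{\rm II}(\kappa)$. If $P$ is of type I, then $E_N\ge c\,\ell_{\rm I}(\kappa)$.*

**Proof.** See Appendix B. □

## 4. A matching cloud-aided estimator

In the nonlinear scheme of Breschi et al. (2020), node $n$ transmits $\phi_n=(\mathcal X_n+\rho_1I)^{-1}$ and $\hat\theta^{rls}_n=\phi_n\mathcal Y_n$, where $\rho_1$ is a known penalty. Algorithm 1 keeps these messages and replaces the computation on the cloud. We call $(g,\mu)$ *admissible* if $\mu$ is a probability measure on $\{\theta\in\mathcal C:P\log\theta=g\}$.

---

**Algorithm 1** Moment-based fusion of RLS reports

**Node-level computations**

1. Each node runs RLS up to time $t$ and sends $\hat\theta_n^{rls}$ and $\phi_n$.

**Cloud-level computations**

1. Recover $\Sigma_n=(\phi_n^{-1}-\rho_1I)^{-1}$ and $Z_n=\Sigma_n\phi_n^{-1}\hat\theta_n^{rls}$.
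2. For $|m|\le L$, compute $\hat\mu_m=\frac1N\sum_n\mathbb E_{\zeta_n}(Z_n+i\zeta_n)^m$, where $\zeta_n\sim\mathcal N(0,\Sigma_n)$. Each summand is a real Hermite polynomial in $Z_n$.
3. Choose an admissible $(\tilde g,\tilde\mu)$ that minimizes, to within $1/N$,
$$\mathcal J(\tilde\mu)=\max_{|m|\le L}\frac{|\hat\mu_m-\tilde\mu[m]|}{|m|!}.$$

**Cloud output:** $\hat\theta^g=\tilde g$.

---

**Remark 1.** For fixed $\tilde g$, step 3 is a linear program over measures. A measurable choice is obtained by searching a fixed countable family of admissible pairs with dense moment vectors. The algorithm needs neither $\kappa$ nor the type of $P$. We make no claim about its running time. ■

### 4.1. Error analysis

The key fact is that a Laplace transform which is controlled at all the $\lambda_m$ is also controlled between them, on a suitable cube. This holds even when the underlying measure has total variation as large as $N$.

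**Lemma 4.** *Let $M$ be $\kappa$-dense, and put $\ell=\ell_{\rm I}(\kappa)$. If $P$ is of type II, one may instead put $\ell=\ell_{\rm II}(\kappa)$. Fix $r>0$ and a bounded set $\mathcal U\subset\mathbb R^d$. There is $x_0\in\mathbb R^d$, with $\|x_0\|\le\ell$, for which the following holds. If $G(z)=\int e^{z'u}d\varsigma(u)$, where $\varsigma$ is a signed measure on $\mathcal U$ of total variation at most $N$, and*

$$|G(\lambda_m)|\le(|m|!)^2\quad\text{for all }m\in\mathbb N_0^{n_\theta},$$

*then $|G(x)|\le e^{C\ell}$ for all real $x$ with $\|x-x_0\|\le r$.*

**Proof.** See Appendix C. □

**Proposition 2.** *Let Assumptions 1–2 hold, let $M$ be $\kappa$-dense, and let $\ell$ be as in Lemma 4. Then, uniformly over the parameters, Algorithm 1 satisfies*

$$\mathbb E\|\hat\theta^g-\theta^g\|\le N^{-1/2}e^{C\ell}.$$

**Proof.** *Moment errors.* Let $g=\theta^g$, and let $\mu$ be the empirical measure of $\theta_1,\dots,\theta_N$. Since $\mathbb Ee^{s'(Z_n+i\zeta_n)}=e^{s'\theta_n}$, the estimate $\hat\mu_m$ is unbiased for $\mu[m]$. Gaussian moment bounds give $\operatorname{Var}\hat\mu_m\le C^{|m|}|m|!/N$. Hence

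$$\mathbb E\mathcal J(\mu)\le N^{-1/2}\sum_mC^{|m|}(|m|!)^{-1/2}\le CN^{-1/2}.$$

Put $\delta=2\mathcal J(\mu)+N^{-1/2}$. Then

$$|\mu[m]-\tilde\mu[m]|\le\delta\,|m|!\quad\text{for all }m.\tag{6}$$

For $|m|\le L$ this follows from step 3. For $|m|>L$ it follows from $C^{|m|}/|m|!\le N^{-1/2}$. It remains to show that (6) implies $\|g-\tilde g\|\le\delta e^{C\ell}$.

*Passing to Laplace transforms.* Let $W$ and $\tilde W$ be the Laplace transforms of the laws of $u$ under $\mu$ and $\tilde\mu$. Put $s=(0,g)$ and $\tilde s=(0,\tilde g)$ in $\mathbb R^{n_\theta}$. By (1), $\mu[m]=e^{s'm}W(\lambda_m)$, and likewise for $\tilde\mu$. For each column $A_j$ of $A$, define

$$D_j(x)=e^{s_j}W(x+A_j)\tilde W(x)-e^{\tilde s_j}\tilde W(x+A_j)W(x).$$

This is the Laplace transform of a signed measure with bounded support and total variation at most $C$. Moreover,

$$D_j(\lambda_m)=e^{-(s+\tilde s)'m}\big(\mu[m+\mathbf e_j]\,\tilde\mu[m]-\tilde\mu[m+\mathbf e_j]\,\mu[m]\big).$$

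By (6), $|D_j(\lambda_m)|\le\delta C^{|m|+1}(|m|+1)!\le C\delta(|m|!)^2$. Since $\delta\ge N^{-1/2}$, Lemma 4 applies to $D_j/(C\delta)$. With $r=1+\max_j\|A_j\|$, it gives $|D_j(x)|\le\delta e^{C\ell}$ on the cube $\|x-x_0\|\le r$.

On this cube, both terms of $D_j$ are at least $e^{-C\ell}$. Taking logarithms and setting $f=\log(W/\tilde W)$, we obtain

$$|f(x+A_j)-f(x)+s_j-\tilde s_j|\le\eta:=\delta e^{C\ell}.\tag{7}$$

*Removing the local parameters.* For $j\le d$, (7) says that $|f(x+\mathbf e_j)-f(x)|\le\eta$. Now fix $j>d$. For $x\in I_0=x_0+[0,1)^d$, let $T_j(x)$ be the point of $I_0$ congruent to $x+A_j$ modulo $\mathbb Z^d$. A bounded number of unit steps inside the cube joins $T_j(x)$ to $x+A_j$. Therefore

$$|f(T_j(x))-f(x)+s_j-\tilde s_j|\le C\eta\quad\text{on }I_0 .$$

The map $T_j$ preserves Lebesgue measure on $I_0$. Integration cancels the two terms in $f$ and leaves $|s_j-\tilde s_j|\le C\eta$. Taking expectations completes the proof. □

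### 4.2. The order of the loss

**Proposition 3.** *Let Assumptions 1–2 hold.*

*(i) If $M$ is badly approximable and $P$ is of type I, then*

$$E_N\asymp\left(\frac{\log N\,\log\log N}{\log\log\log N}\right)^{\frac{n_\theta-n_g}{n_\theta+n_g}}\log\log N .$$

*(ii) If $M$ is badly approximable and $P$ is of type II, then*

$$E_N\asymp(\log\log N)^{\frac{2(n_\theta-n_g)}{n_g}}\log\log\log N .$$

*(iii) Almost every $P$ is of type I or II and satisfies, respectively,*

$$E_N=(\log N)^{\frac{n_\theta-n_g}{n_\theta+n_g}+o(1)}\qquad\text{or}\qquad E_N=(\log\log N)^{\frac{2(n_\theta-n_g)}{n_g}+o(1)}.$$

*All three statements remain true when $\mathcal R_N$ is replaced by the worst-case error of Algorithm 1.*

**Proof.** Combine Lemma 1 with Propositions 1 and 2. For (i) and (ii), take $\kappa=\kappa_0$, for which $1/(1+2\kappa_0)=(n_\theta-n_g)/(n_\theta+n_g)$. For (iii), let $\kappa\downarrow\kappa_0$ in Proposition 1 and $\kappa\uparrow\kappa_0$ in Proposition 2. □

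**Remark 2.** Some arithmetic condition is necessary. If $qM$ is an integer matrix for a positive integer $q$, choose $m,\tilde m\in\mathbb N_0^{n_\theta}$ with $m-\tilde m=q(-M\mathbf e_j,\mathbf e_j)$. Then $\mu[m]/\mu[\tilde m]=e^{qg_j}$ for every admissible pair. So (6) gives $\|g-\tilde g\|\le C\delta$, and Algorithm 1 has error $O(N^{-1/2})$. This is the classical case of a polynomial relation (Chan & Mak, 1985). ■

### 4.3. Example 1: the sign of the exponent

Let $n_\theta=2$, and suppose that the devices share $\theta_2/\theta_1^\alpha$, so that $M=\alpha$. On a compact positive range, estimating this quantity or its logarithm gives errors of the same order. The constraint is of type I for $\alpha>0$ and of type II for $\alpha<0$.

The drag coefficient constraint of Breschi et al. (2020, Eq. (43)) has $\alpha=1$, and Remark 2 applies. The numbers $\pm\sqrt2$ are badly approximable, because $|a^2-2b^2|\ge1$ for integers $a$ and $b\ne0$. Proposition 3 gives the other two rows of Table 1.

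### 4.4. Example 2: a second shared unknown helps

Let $n_\theta=3$ and $\mathcal X_n=I_3$. Suppose that the devices share both $\theta_2/\theta_1^{\alpha}$ and $\theta_3/\theta_1^{\alpha^2}$, with $\alpha=2^{1/3}$. Here $M=[\alpha\ \ \alpha^2]$ and $P$ is of type I.

For integers $a$ and $b\neq0$, the algebraic integer $a+b_1\alpha+b_2\alpha^2$ has norm of modulus at least one. When its own modulus is at most $1/2$, its other two conjugates are $O(\|b\|)$. Thus $M$ is $2$-separated, and both shared values can be estimated with error

$$N^{-1/2}\exp\big((\log N)^{1/5+o(1)}\big).$$

Now suppose that only the first shared value is wanted, and the third entry of each $Z_n$ is discarded. By Roth's (1955) theorem, every irrational algebraic number is $\kappa$-separated for all $\kappa>1$. Proposition 1 then forces an error of at least

$$N^{-1/2}\exp\big((\log N)^{1/3-o(1)}\big).$$

Treating the two constraints separately therefore loses an unbounded factor, although each has its own unknown value and the noise entries are independent.

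## 5. Conclusion

Under Assumptions 1–2, for almost every power-law consensus constraint, no modification of ADMM-RLS recovers the $N^{-1/2}$ accuracy of linear consensus. The loss is subpolynomial. It follows one of two laws, selected by a sign condition, with exponents fixed by $n_\theta$ and $n_g$. One RLS report per device suffices to attain these laws.

The results are asymptotic in $N$ at a fixed horizon, and the constants depend on the excitation. They do not indicate the fleet size at which the loss becomes visible. Bounds uniform in the horizon, autoregressive regressors, and convergence of the nonlinear ADMM iterates are not treated here.

## Appendix A. Proof of Lemma 2

Choose $\sigma>0$ with $\Sigma_n\succeq\sigma^2I$ for all $n$. Each $Z_n$ can be simulated by adding noise to a $\mathcal N(\theta_n,\sigma^2I)$ observation, so it suffices to treat $\Sigma_n=\sigma^2I$. Let $p_\theta$ be the corresponding density, and put $p_\mu=\int p_\theta\,d\mu(\theta)$.

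### A.1. The two fleets

Choose $u_0>0$ such that $\theta(u,g)\in\mathcal C$ whenever $\|u\|,\|g\|\le u_0$. Put $q=\lceil6L\rceil$ and $C_0=84/u_0$. On $\|u\|\le u_0$, consider the probability density

$$\chi(u)=c_q\prod_{j=1}^d(1-u_j^2/u_0^2)^q,\qquad c_q\le Cq^d .$$

Let $W$ be its Laplace transform, and put $h=H(-\nabla)\chi$. Since $\deg H<q$, integration by parts shows that $h$ has Laplace transform $HW$.

We show that $\chi+h$ is nearly nonnegative. Write $H(z)=\sum_kH_kz^k$. Since $12q/u_0\le C_0L$, Cauchy's estimate and (2) give

$$\sum_k|H_k|(6q/u_0)^{|k|}\le2^{-d}\sum_k2^{-|k|}=1 .$$

The function $(1-s^2)^q$ is a product of $2q$ linear factors, each at least $(1-s^2)/2$ on $[-1,1]$. By the product rule,

$$|\partial^k\chi(u)|\le(4q/u_0)^{|k|}\,c_q\prod_j(1-u_j^2/u_0^2)^{q-k_j}.$$

It follows that $|h|\le\chi$ on $\|u\|\le u_0/2$, and that $|h|\le Cq^d(3/4)^{5L}$ elsewhere. The negative part of $\chi+h$ therefore has mass at most $1/N$.

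Let $\bar\mu$ be the image of $(\chi+h)\,du$ under $u\mapsto\theta(u,0)$, and let $\mu_0$ be its normalized positive part. Let $\mu_1$ be the image of $\chi\,du$ under $u\mapsto\theta(u,\Delta\mathbf e_1)$. The total mass of $\bar\mu$ is $1+H(0)$, and the term $m=0$ of (3) bounds $|H(0)|$. So the signed measure $\mu_0-\bar\mu$ has total variation at most $c_0N^{-1/2}+2/N$. By (1),

$$\bar\mu[m]-\mu_1[m]=\big(1+H(\lambda_m)-e^{b_1\Delta}\big)W(\lambda_m),\qquad W(\lambda_m)\le C^{|m|}.\tag{A.1}$$

### A.2. Indistinguishability

Let $\bar\theta$ be the mean of $\mu_1$, and define the Hilbert norm $\|f\|_*^2=\int|f|^2/p_{\bar\theta}$. The map $\theta\mapsto p_\theta$ extends to an entire map into this space. A Gaussian integral gives

$$\|p_\theta\|_*^2=\exp\Big(\sigma^{-2}\sum_j|\theta_j-\bar\theta_j|^2\Big),\qquad\theta\in\mathbb C^{n_\theta}.$$

Write $p_\theta=\sum_mf_m\theta^m$. Cauchy's estimate on the polydisc of radius $\sqrt{|m|}$ gives $\|f_m\|_*\le C^{|m|+1}(|m|!)^{-1/2}$. With (A.1) and (3), this yields

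$$\|p_{\bar\mu}-p_{\mu_1}\|_*\le Cc_0N^{-1/2}.$$

Since $\|p_\theta\|_*\le C$ on $\mathcal C$, also $\|p_{\mu_0}-p_{\bar\mu}\|_*\le C(c_0N^{-1/2}+2/N)$. Jensen's inequality gives $p_{\mu_1}\ge c\,p_{\bar\theta}$. For $c_0$ small enough, we conclude that

$$\int\frac{(p_{\mu_0}-p_{\mu_1})^2}{p_{\mu_1}}\le\frac1{4N}.$$

Draw $\theta_1,\dots,\theta_N$ independently from $\mu_0$, or independently from $\mu_1$. Both fleets satisfy Assumption 2, with consensus values $0$ and $\Delta\mathbf e_1$. Their data laws have chi-squared divergence at most $e^{1/4}-1<1$, and hence total variation distance at most $1/2$. The average of the two Bayes risks of any estimator is thus at least $(\Delta/2)(1-1/2)=\Delta/4$. □

## Appendix B. Proof of Proposition 1

Let $0<\Delta\le N^{-1/3}$. We choose $K$ below, with $K\to\infty$ and $K\log K=o(L)$.

### B.1. Periodic interpolation

The points $Mb$, for $b\in\mathbb N_0^{n_g}$ with $|b|\le K$, are separated modulo $\mathbb Z^d$ by $\eta=cK^{-\kappa}$. Put $J=\lceil3/\eta\rceil$ and

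$$\Phi(x)=\prod_{j=1}^d\left(\frac{\sin\pi Jx_j}{J\sin\pi x_j}\right)^{2d+2}.$$

This is a trigonometric polynomial with nonnegative coefficients that sum to $\Phi(0)=1$. It satisfies $0\le\Phi(x)\le(2J\langle x\rangle)^{-2d-2}$.

At most $(5k)^d$ of the points have distance in $[k\eta,(k+1)\eta)$ from a given one. The matrix $(\Phi(Mb-M\tilde b))_{b,\tilde b}$ therefore has unit diagonal and off-diagonal row sums at most $\sum_{k\ge1}(5k)^d(6k)^{-2d-2}\le1/2$. Its inverse has maximum-norm operator norm at most $2$.

Hence a real combination $T(x)=\sum_\xi T_\xi e^{i\xi'x}$ of translates of $\Phi$ satisfies

$$T(\lambda_m)=e^{b_1\Delta}-1\quad\text{for }|m|\le K,\qquad \sum_\xi|T_\xi|\le\Delta K^C .$$

Its frequencies obey $\|\xi\|\le\Omega:=C_1K^\kappa$. Since $e^{b_1\Delta}-1\le\Delta e^{|m|}$,

$$\sum_m\frac{|1+T(\lambda_m)-e^{b_1\Delta}|}{(|m|!)^{1/3}}\le\Delta\sum_{|m|>K}\frac{K^C+e^{|m|}}{(|m|!)^{1/3}}\le\Delta e^{-\frac14K\log K}.\tag{B.1}$$

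### B.2. Polynomial approximation

Let $C$ be the constant in (4). The inequality $x^k(k!)^{-1/3}\le e^{x^3/3}$, applied with $x=2e^{CB}$, gives a constant $C_2$ such that

$$\sum_m(|m|!)^{-1/3}e^{CB|m|}\le\exp(e^{C_2B})\quad\text{for all }B\ge2 .$$

Set

$$\beta=\frac1{4+4\kappa},\qquad B=\frac{\beta\log L}{C_2},\qquad \nu=\Big\lfloor\frac{L}{10\log B}\Big\rfloor .$$

Both choices of $K$ below satisfy $\Omega\ge B$. Let $H$ be obtained from $\sum_\xi T_\xi Q_\xi$ by taking the real parts of the coefficients. By (5), for $\|z\|\le C_0L$,

$$|H(z)|\le\Delta K^C(\nu+1)e^{L/5+CL/B}\le N^{-1/3+1/5+o(1)}.$$

So (2) holds. By (4) and (B.1), the left side of (3) is at most

$$\Delta\Big[e^{-\frac14K\log K}+K^C\gamma^{-1}\exp\big(L^\beta-\gamma\nu/2\big)\Big].\tag{B.2}$$

For general $P$, take $K=c_1(\log L)^{2/\kappa}$, with $c_1$ so small that $2\Omega/B\le\frac12\log L$. Then $\gamma\ge L^{-1/2}$ and $\gamma\nu\ge L^{1/3}$, whereas $\beta<1/4$.

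For type I, take $K=(L\log L/\log\log L)^{1/(1+2\kappa)}$. Then $\gamma^{-1}\le L^C$, $L^\beta\le K$ and

$$\gamma\nu\ge\frac{cL(\log L)^2}{K^{2\kappa}\log\log L}=cK\log L .$$

In both cases, (B.2) is at most $\Delta e^{-c_2K\log K}$, with $c_2>0$ independent of $\Delta$. The choice $\Delta=c_0N^{-1/2}e^{c_2K\log K}$ satisfies (3) and $\Delta\le N^{-1/3}$. Lemma 2 gives $E_N\ge cK\log K$, which is the claimed bound in each case. □

## Appendix C. Proof of Lemma 4

We locate the maximum of a weighted modulus and compare it with the value at a nearby $\lambda_m$. The unweighted form of this argument is familiar from Beurling's (1989) work on sampling. Here the sharp orders come from the choice of weights.

### C.1. Two auxiliary facts

**Lemma 5.** *Let $M$ be $\kappa$-dense and let $K$ be large.*

*(i) Each $x\in[K,\infty)^d$ admits $m\in\mathbb N_0^{n_\theta}$ with $\|x-\lambda_m\|\le CK^{-\kappa}$ and $|m|\le C\|x\|$.*

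*(ii) If $P$ is of type II, each $x\in\mathbb R^d$ admits $m\in\mathbb N_0^{n_\theta}$ with $\|x-\lambda_m\|\le CK^{-\kappa}$ and $|m|\le C(\|x\|+K)$.*

**Proof.** Apply density to $x-JM\mathbf 1$, with $J=\lfloor cK\rfloor$ and $c$ small. For any $x$, this gives an integer vector $m=(a,b)$ with $0\le b\le2J\mathbf 1$, $\|Mb\|\le K/2$ and $\|x-Am\|\le CK^{-\kappa}$. In particular, $\|m\|\le C(\|x\|+K)$. If $x\ge K\mathbf 1$, then $a\ge0$, which proves (i).

For (ii), take $v>0$ with $Av=0$, and put $m^1=\lceil sv\rceil$. Then $\|Am^1\|\le C$ uniformly in $s>0$. The construction above, applied to $x-Am^1$, gives $m^0$ with $\|m^0\|\le C(\|x\|+K)$, again uniformly in $s$. If $s$ is a large constant multiple of $\|x\|+K$, then $m=m^0+m^1$ is nonnegative and has the required properties. □

**Lemma 6.** *Let $\mathcal D=\{z\in\mathbb C:|z|\le R\}$, let $S\subset\mathbb R$ be closed, and let $\Omega\ge1$. Let $V_1,\dots,V_d$ be $\Omega$-Lipschitz on $\mathcal D$ and harmonic in its interior off $S$. Put $V(z)=\sum_jV_j(z_j)$. Suppose that $Q$ is entire and that every maximizer of $|Q|e^{-V}$ on $\mathcal D^d$ has $\|z\|<R-1$. Then some maximizer $x^*$ lies in $S^d$, and*

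$$|Q(x^*)|\le2|Q(x)|\quad\text{whenever }\|x-x^*\|\le1/(8d\Omega).$$

**Proof.** As a function of $z_j\notin S$, $\log|Q|-V$ is subharmonic. By the maximum principle, the $j$th coordinate of a maximizer can be moved into $S\cup\partial\mathcal D$. The hypothesis excludes $\partial\mathcal D$. Doing this for each $j$ gives $x^*$.

For $\|z-x^*\|\le1/(d\Omega)$, maximality gives $|Q(z)|\le e|Q(x^*)|$. By the Schwarz lemma,

$$|Q(x)-Q(x^*)|\le(e+1)\,d\Omega\,\|x-x^*\|\,|Q(x^*)|\le\tfrac12|Q(x^*)| .\qquad\square$$

### C.2. Type II

Take $R=L$ and $S=\mathbb R$. For $z=x+iy$, define

$$V_0(z)=4|y|(\log L)^2-\operatorname{Re}\big[w(\log w)^2\big],\qquad w=1+|y|-ix .$$

This function is harmonic off $\mathbb R$ and $C(\log L)^2$-Lipschitz on $\mathcal D$. Expanding the real part and using $(\log|w|)^2\le2(\log L)^2$ gives

$$V_0(z)\ge2|y|(\log L)^2-(\log|w|)^2+2|x|\,|\arg w|\log|w| .$$

We use three consequences.

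- On $\mathcal D$, $V_0\ge-2(\log L)^2$.
- On the real axis, $V_0$ does not depend on $L$, and $V_0(x)\ge(|x|+2)\log(|x|+2)-C$.
- If $L-1\le|z|\le L$, then $V_0(z)\ge L\log L$. Indeed, either $|y|\ge L/2$, or else $|x|\ge0.8L$ and $|\arg w|\ge\pi/4$.

For the index $m$ in Lemma 5(ii), there is $C_3\ge1$, independent of $K$ and $x$, with

$$\log\big(2(|m|!)^2\big)\le C_3(\|x\|+2)\log(\|x\|+2)+C_3K\log K.\tag{C.1}$$

Take $V_j=C_3V_0$, so that $\Omega=C(\log L)^2$. Let $K$ be a large enough constant multiple of $(\log L)^{2/\kappa}$ that the distance in Lemma 5 is at most $1/(8d\Omega)$.

On $\mathcal D^d$ we have $|G|\le e^{CL}$. Hence $|G|e^{-V}\le1$ wherever $\|z\|\ge L-1$. If the maximum of $|G|e^{-V}$ exceeds one, Lemmas 5 and 6 give $|G(x^*)|\le2(|m|!)^2$. By (C.1) and the lower bound on the real axis, the maximum is at most $e^{CK\log K}$ in either case.

Finally, $V\le C$ on the real cube $\|x\|\le r$, and $K\log K\asymp\ell_{\rm II}(\kappa)$. The claim follows with $x_0=0$.

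### C.3. The general case

*Reduction to a polynomial.* Let $Q$ be the Taylor polynomial of $G$ at zero of degree $\nu=\lceil2L/\log\log L\rceil$. For all $z$,

$$|G(z)-Q(z)|\le N\sum_{k>\nu}\frac{(C\|z\|)^k}{k!}\le N\Big(\frac C{\log L}\Big)^{\nu}L^{\|z\|}\le L^{\|z\|}.\tag{C.2}$$

Hence there is $B=C_4\log L$, with $C_4\ge1$ independent of $K$, such that the index in Lemma 5(i) satisfies

$$2|Q(\lambda_m)|\le e^{B\|x\|}\quad\text{for }x\in[K,L]^d .\tag{C.3}$$

For $R>0$, let $I=[R/(8d),R/(4d)]^d$. Lagrange interpolation at equally spaced nodes, in each variable, gives $C_5>1$, depending only on $d$, such that

$$\max_{\mathcal D^d}|Q|\le C_5^\nu\max_I|Q|.\tag{C.4}$$

Define

$$R=\frac{3\nu\log C_5}{B},\qquad K=C_6(\nu B)^{1/(1+2\kappa)},\qquad \Omega=7B\sqrt{R/K}.$$

Then $K=o(R)$, $R\le L$ and $BK\asymp\ell_{\rm I}(\kappa)$. Also, $\Omega^2K^{-2\kappa}=147(\log C_5)\,C_6^{-1-2\kappa}$. We fix $C_6$ so large that the distance in Lemma 5 is at most $1/(8d\Omega)$.

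*The weight.* For $\zeta\in\mathbb C$, let $w=\sqrt{1-\zeta}$ with $\operatorname{Re}w\ge0$, and put

$$U(\zeta)=\operatorname{Re}\Big[w+2\log(1+w)+\frac3{1+w}\Big]-1-\log3 .$$

This function is harmonic off $[1,\infty)$. It is continuous across that ray, where

$$U(\zeta)=\log\zeta+3/\zeta-1-\log3 .$$

In particular, $U(3)=0$, and $U(\zeta)\le1+\log\zeta$ for $\zeta\ge1$. The derivative of the bracket with respect to $\zeta$ is $-(w+4)/(2(1+w)^2)$, which has modulus at most $2$. So $U$ is $2$-Lipschitz.

With $v=|1+w|^2$, we have $\operatorname{Re}(1+w)^{-1}\ge1/v$ and $\log v+3/v\ge1+\log3$. Therefore

$$U(\zeta)\ge\operatorname{Re}w\ge\sqrt{(|\zeta|-\operatorname{Re}\zeta)/2}.\tag{C.5}$$

Fix a target point $\bar x\in[3K,6K]^d$, and set

$$V_j(z)=B\operatorname{Re}z+3B\sqrt{KR}\;U(3z/\bar x_j).$$

These functions are $\Omega$-Lipschitz and harmonic off $S=[K,\infty)$. On $\mathcal D$, (C.5) and $|z|-\operatorname{Re}z\le2R$ give

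$$U(3z/\bar x_j)\ge\frac{|z|-\operatorname{Re}z}{\sqrt{8KR}}.$$

Hence $V_j(z)\ge B|z|$, and so $V(z)\ge B\|z\|$ on $\mathcal D^d$. On $I$, since $K=o(R)$,

$$V\le BR/4+3dB\sqrt{KR}\,\big(1+\log(R/K)\big)\le BR/3 .$$

*The maximum.* We claim that $|Q|\le e^V$ on $\mathcal D^d$, and may assume $Q\not\equiv0$. By (C.4) and $C_5^\nu=e^{BR/3}$, every $z\in\mathcal D^d$ with $\|z\|\ge R-1$ satisfies

$$|Q(z)|e^{-V(z)}\le e^{BR/3-B(R-1)}\max_I|Q|<e^{-BR/3}\max_I|Q|\le\max_I|Q|e^{-V}.$$

So Lemma 6 applies and gives a maximizer $x^*\in[K,R]^d$. By (C.3),

$$|Q(x^*)|\le2|Q(\lambda_m)|\le e^{B\|x^*\|}\le e^{V(x^*)},$$

which proves the claim.

Since $U(3)=0$, we have $V(\bar x)=B\sum_j\bar x_j\le6dBK$. With (C.2),

$$|G(\bar x)|\le e^{6dBK}+L^{6K}\le e^{C\ell_{\rm I}(\kappa)} .$$

The point $\bar x\in[3K,6K]^d$ was arbitrary, so the lemma holds with $x_0=4K\mathbf 1$. □
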